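# Counting in Quantum Memory: An Exponential Space Advantage for Frequency Moments with Resets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study counting problems in which classical data arrive in sequence and only the receiver's memory is quantum. In a resettable stream, each of $M$ counters can be incremented or set to zero. The task is to estimate the final frequency moment $F_p$ of a stream fixed in advance, with error at most $\varepsilon$ times the largest value that $F_p$ has reached. For fixed $p>0$, fixed $\varepsilon\le 1/4$ and any polynomial length bound of at least $M^2$, we determine the optimal one-pass memory up to polylogarithmic factors. It is $M^{\max\{0,1-1/p\}}$ bits or $M^{\max\{0,1-2/p\}}$ qubits. The advantage is therefore exponential for every $1<p\le2$. For $F_2$, one pass and polylogarithmically many qubits suffice, whereas $P$ classical passes require $\Omega(\sqrt M/P)$ bits. The same mechanism speeds up coupon collection. For $C\log^2k\le S\le k/\log k$, deciding from uniform samples whether one of $k$ known coupons is missing takes $\widetilde\Theta(k^{3/2}/\sqrt S)$ samples with $S$ qubits and $\widetilde\Theta(k^2/S)$ samples with $S$ bits. The algorithms store compressed product states from which one coordinate can be erased without disturbing the others.

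## 1 Introduction

### 1.1 Motivation and problem overview

The coherent state of a vector $v\in\mathbb C^M$ is

$$|\Xi(v)\rangle=e^{-\|v\|^2/2}\bigoplus_{s\ge0}\frac{v^{\otimes s}}{\sqrt{s!}}. \tag{1}$$

It holds, in superposition, a Poisson number of copies of $v/\|v\|$, with mean $\|v\|^2$. Kintali [1] uses this state as a comparison device in a lower bound for the subset state $|X\rangle=|X|^{-1/2}\sum_{j\in X}|j\rangle$. In a universe of size at least $2k$, deciding between $|X|=k$ and $|X|=k-1$ takes $k\log k+O(k)$ copies. Ordinary samples achieve the same leading term, so a receiver with unlimited storage gains little from coherent input.

We move the coherence from the input to the receiver. The data are classical, storage is scarce, and (1) becomes the physical content of the memory. Four questions arise.

1. Can a small quantum memory maintain (1) under classical updates, including updates that erase?
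2. How much memory do frequency moments require when counters can be reset?
3. Does quantum memory lower the number of samples needed for adjacent counting?
4. Can unitary evolution of the memory achieve the same gains?

The gains come from an elementary difference. A bit given $t$ chances to switch on, each of probability $\theta$, is on with probability about $\theta t$. A qubit rotated $t$ times through angle $\theta$ is excited with probability about $(\theta t)^2$. Either can be reset, and an array with few excitations is cheap to store. The classical array is thus charged for the $\ell_1$ norm of its counters, and the quantum array only for the squared $\ell_2$ norm. Our lower bounds show that the resulting exponents are optimal among all algorithms.

**Notation.** Logarithms without a subscript are natural. We write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, use $H$ for entropy, and put $(z)_d=z(z-1)\cdots(z-d+1)$. A tilde hides logarithmic factors. The universe size $M$ and the length bound $L$ are at least $3$.

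### 1.2 Stream model and error criteria

A *resettable stream* applies at most $L$ updates to a vector $f\in\mathbb Z^M$, initially zero:

$$\mathrm{add}(j,\Delta):\ f_j\leftarrow f_j+\Delta,\qquad \mathrm{reset}(j):\ f_j\leftarrow0,$$

where $1\le\Delta\le L$. A *signed* stream allows $1\le|\Delta|\le L$. Let $F_p=\sum_j|f_j|^p$ at the end of the stream, and let $F_p^*$ be the maximum of this sum over all prefixes. An algorithm *estimates $F_p$ with accuracy $\varepsilon$* if, on every fixed stream, its output satisfies

$$|\widehat F-F_p|\le\varepsilon F_p^* \tag{2}$$

with probability at least $2/3$. This is the prefix-max benchmark of [9], imposed on one answer at the end of a stream chosen in advance. It gives relative error whenever $F_p^*=O(F_p)$. Unconditional relative error requires $\Omega(M)$ bits [8].

An algorithm with memory $S$ retains $S$ bits or $S$ qubits between updates. Each update applies a stochastic map or a quantum channel, which may depend on the update and its position. A quantum algorithm is *unital* if each of these channels fixes the maximally mixed state. Unitaries and their mixtures are unital, while replacing a qubit by $|0\rangle$ is not. Our upper bounds count stored random seeds. Our lower bounds allow a free random string and unlimited work within an update.

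**Lemma 1.1 (Standard facts).**

(a) *If $\omega$ is a state, $\Pi$ is a projection and $\operatorname{Tr}(I-\Pi)\omega=\eta$, then $\|\omega-\Pi\omega\Pi\|_1\le2\sqrt\eta$.*

(b) *Let $Y$ be a string of independent uniform bits, encoded in states $\sigma_Y$. Put $\sigma=\mathbb E\sigma_Y$ and $\sigma_i=\mathbb E[\sigma_Y\mid Y_i=0]$. Then*
$$\sum_iD(\sigma_i,\sigma)^2\le\tfrac12\bigl(H(\sigma)-\mathbb EH(\sigma_Y)\bigr).$$

(c) *For the same $Y$ and any finite classical variable $W$,*
$$\sum_i\mathbb E\Bigl[\bigl(\mathbb E[(-1)^{Y_i}\mid W]\bigr)^2\Bigr]\le2H(W).$$

*Proof.* For (a), write $\omega-\Pi\omega\Pi=(I-\Pi)\omega+\Pi\omega(I-\Pi)$. By Cauchy–Schwarz, each term has trace norm at most $\sqrt\eta$.

For any register $Q$, independence and the chain rule give $\sum_iI(Y_i;Q)\le I(Y;Q)$. In (b), $I(Y;Q)=H(\sigma)-\mathbb EH(\sigma_Y)$. The two states conditioned on $Y_i$ are equidistant from their midpoint $\sigma$, so Pinsker's inequality gives $I(Y_i;Q)\ge2D(\sigma_i,\sigma)^2$. In (c), Pinsker's inequality for the conditional law of $Y_i$ bounds the $i$th summand by $2I(Y_i;W)$. $\square$

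### 1.3 Earlier work and related models

**Frequency moments and resets.** Without resets, the classical memory for $F_p$ at constant accuracy is $M^{\max\{0,1-2/p\}}$, up to subpolynomial factors [2–5]. A linear sketch cannot directly process a reset, because it does not know what to subtract. Sampling sketches can [6–8]. Cohen, Gribelyuk, Nelson and Stemmer achieve (2) in polylogarithmic memory for $p\le1$, even at all times and against adaptive streams [9].

The closest classical result is due to Lin, Nguyen, Swartworth and Woodruff [10]. They estimate $F_p$ for $p\le2$ in polylogarithmic memory when it is a constant fraction of the moment of the stream *with every reset removed*. That moment can greatly exceed $F_p^*$. Our classical lower bound shows that their guarantee cannot be upgraded to (2) in polylogarithmic memory when $p>1$.

**Quantum streaming.** Early exponential space separations concerned specially designed problems [11, 12]. Kallaugher, Parekh and Voronova obtained one for directed cut [13], and Wang and Yang for Max-$k$SAT [14]. Bouland, Ding and Jain [15] and Voronova [16] prove separations involving random streams or random order. Voronova also rebuilds consumed sketches from repeated items, and notes that repetitions must not inflate amplitudes. Zhao and coauthors construct oracles and state preparations from random classical samples in small quantum memory [17].

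The quantum gains for moments and entropy in [18–20] use several passes. We know of no earlier one-pass advantage for a frequency moment on worst-case streams.

**Coherent-state encodings.** Arrazola and Lütkenhaus observe that a coherent state with few photons in many modes lies close to a small subspace, and they use such states as fingerprints [21]. It is a basic fact of quantum optics that coherent states remain pure under loss. Section 2 combines these two facts.

**Coupon collection with little memory.** Raz and Zhan prove a quadratic time–space tradeoff for zero-error classical coupon collection [22]. Dinur proves bounded-error tradeoffs in their random-query model [23]. Given copies of $|X\rangle$, a constant number of missing elements can be found from $O(k)$ copies [24]. Our receiver gets classical samples only.

### 1.4 Main results and contributions

Items 2 and 3 concern criterion (2), with $p$ and $\varepsilon\le1/4$ fixed and $M^2\le L\le M^{O(1)}$.

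1. Suppose $v$ starts at zero, undergoes at most $L$ updates $v\leftarrow Av+b$ with $\|A\|\le1$, and always satisfies $\|v\|^2\le\nu$. Then $O((\nu+\log(L/\delta))\log M)$ qubits suffice to end within trace distance $\delta$ of $|\Xi(v)\rangle$ (Theorem 2.1).

2. The optimal one-pass memory for $F_p$ with resets is as follows (Theorem 3.1).

| | $0<p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| bits | polylogarithmic | $\widetilde\Theta(M^{1-1/p})$ | $\widetilde\Theta(M^{1-1/p})$ |
| qubits | polylogarithmic | polylogarithmic | $\widetilde\Theta(M^{1-2/p})$ |

3. For $p>1$, a classical algorithm with $P$ passes needs $\Omega(M^{1-1/p}/P)$ bits. A one-pass unital quantum algorithm needs $\Omega(M^{1-1/p})$ qubits. The advantage thus requires both coherence and the removal of entropy from the memory (Theorem 3.1).

4. Let $C\log^2k\le S\le k/\log k$ and $k\le M\le k+S/(C\log k)$, for an absolute constant $C$. Distinguishing $|X|=k$ from $|X|=k-1$ takes $\widetilde\Theta(k^{3/2}/\sqrt S)$ classical samples with $S$ qubits, and $\widetilde\Theta(k^2/S)$ with $S$ bits (Theorem 4.1).

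**What is new.** The principal contributions are the quantum sketches that survive arbitrarily placed resets, the exponential separation for $1<p\le2$, and the $k^{3/2}$ coupon algorithm.

**What is borrowed.** The state (1) was suggested to us by the coherent Poissonization in [1], and its compression follows [21]. Lemma 1.1(a) is the gentle measurement lemma [25], and Lemma 1.1(b) is the random-access-code argument [26]. The random rates in Section 3 adapt precision sampling [27], and the unknown scale is selected by Lepski's rule [28]. The hard problem is a one-sided form of Shamir's hide-and-seek problem [29]. Its classical analysis is close to [30], and its quantum analysis is a hybrid argument of the kind used in [31].

**What is not resolved.** We do not treat adaptive streams or continuous reporting, and we do not optimize powers of $1/\varepsilon$ or of logarithms. For adjacent counting in the range $M\ge2k$ of [1], our lower bounds for classical samples still apply, but we have no matching quantum algorithm.

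### 1.5 Outline of the proof strategy

The argument has three parts.

**1. Erasure from a product state.** Discarding one factor of a product state leaves the others intact. We design an ideal memory that is a product state after every update and has few excitations with overwhelming probability. Cutting off the number of excitations makes it small. Each excitation added to the cutoff reduces the error by a constant factor, so the stream length enters only logarithmically.

**2. Random rates.** Each counter drives several bits or qubits at a heavy-tailed random rate. The probability that all of them read one is nearly proportional to $|f_j|^p$. One calculation covers both kinds of memory.

**3. A hidden survivor.** In each of $B$ rounds, every counter is reset with probability one half, except possibly one counter that is never reset. Detecting that counter requires $BS=\Omega(M)$ classically and $B^2S=\Omega(M)$ quantumly. It changes $F_p$ by a constant factor once $B$ has order $M^{1/p}$. It can also play the part of a missing coupon.

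### 1.6 Organization

Section 2 constructs the coherent-state sketch. Section 3 determines the classical and quantum memory exponents for all moments. Section 4 treats adjacent counting.

## 2 The coherent-state sketch for affine streams

Here an update is a pair $(A,b)$, where $A$ is an $M\times M$ matrix of operator norm at most one and $b\in\mathbb C^M$. Additions, resets and overwrites are special cases. The theorem bounds retained memory and makes no claim about running time for general $A$.

**Theorem 2.1 (Coherent-state sketch).** *Let $\nu\ge1$ and $0<\delta<1$ be given. Suppose that $v_0=0$, that $v_t=A_tv_{t-1}+b_t$ with $\|A_t\|\le1$ for $1\le t\le n\le L$, and that $\|v_t\|^2\le\nu$ for all $t$. There is a one-pass algorithm with*
$$O\bigl((\nu+\log(L/\delta))\log M\bigr)$$
*qubits whose final state is within trace distance $\delta$ of $|\Xi(v_n)\rangle$.*

The bound does not involve $\sum_t\|b_t\|$ or the total amount erased.

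### 2.1 A cutoff estimate

**Lemma 2.2 (Repeated cutoff).** *Let $\omega_t=\mathcal E_t(\omega_{t-1})$ for channels $\mathcal E_1,\dots,\mathcal E_n$. Let $\Pi$ be a projection with $\Pi\omega_0\Pi=\omega_0$, and put $\eta_t=\operatorname{Tr}(I-\Pi)\omega_t$. Modify the process by measuring $\{\Pi,I-\Pi\}$ after each step and aborting on the second outcome. Its final state, including the abort flag, is within trace distance $2\sum_t\sqrt{\eta_t}$ of $\omega_n$.*

*Proof.* The unaborted part is $\widetilde\omega_t=\Pi\mathcal E_t(\widetilde\omega_{t-1})\Pi$. Contractivity and Lemma 1.1(a) give
$$\|\widetilde\omega_t-\omega_t\|_1\le\|\widetilde\omega_{t-1}-\omega_{t-1}\|_1+2\sqrt{\eta_t}.$$
Hence both $\|\widetilde\omega_n-\omega_n\|_1$ and the abort probability are at most $2\sum_t\sqrt{\eta_t}$. The trace distance is half their sum. $\square$

**Lemma 2.3 (Factorial-moment tail).** *Let $Z$ be a nonnegative integer variable with $\mathbb E(Z)_d\le\mu^d$, where $\mu>0$. Then $\Pr[Z>2\mu+d]\le2^{-d}$.*

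*Proof.* On this event $(Z)_d\ge(2\mu)^d$. Apply Markov's inequality. $\square$

### 2.2 Coherent states under contractions

*Proof of Theorem 2.1.* From (1),
$$\langle\Xi(u)|\Xi(v)\rangle=\exp\bigl(-\tfrac12\|u-v\|^2+i\operatorname{Im}\langle u,v\rangle\bigr).$$
Given $(A,b)$, put $E=(I-A^*A)^{1/2}$. Since $\langle Au,Av\rangle+\langle Eu,Ev\rangle=\langle u,v\rangle$, the assignment
$$|\Xi(v)\rangle\longmapsto e^{-i\operatorname{Im}\langle b,Av\rangle}\,|\Xi(Av+b)\rangle\otimes|\Xi(Ev)\rangle$$
preserves all inner products. It therefore extends to an isometry on the closed span of the coherent states, which is $\bigoplus_s\operatorname{Sym}^s(\mathbb C^M)$. Discarding the second factor gives a channel that depends only on $(A,b)$ and sends every $|\Xi(v)\rangle$ to the pure state $|\Xi(Av+b)\rangle$.

Starting from $|\Xi(0)\rangle$, these channels produce $|\Xi(v_t)\rangle$ at time $t$. Its number of tensor factors is Poisson with mean at most $\nu$, so its $d$th factorial moment is at most $\nu^d$. Take
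$$d=\lceil2\log_2(2L/\delta)\rceil,\qquad K=\lceil2\nu\rceil+d,$$
and let $\Pi$ project onto $s\le K$. By Lemmas 2.2 and 2.3, the cutoff process has error at most $2L\,2^{-d/2}\le\delta$. The range of $\Pi$ has dimension at most $(M+1)^K$. $\square$

### 2.3 Subset states, the second moment and heavy coordinates

**Corollary 2.4.** *Each of the following can be done in one pass.*

(a) *Suppose a set undergoes at most $L$ insertions and deletions, with arbitrary repetitions, never has more than $k$ elements, and ends as $X$ with $|X|\ge k/2$. Then $|X\rangle^{\otimes r}$ can be prepared to trace distance $\delta$ with $O((r+\log(L/\delta))\log M)$ qubits.*

(b) *For a signed resettable stream with a known bound $R\ge F_2^*$, the moment $F_2$ can be estimated to within $\varepsilon R$, with probability $2/3$, using $O((\varepsilon^{-2}+\log L)\log M)$ qubits.*

(c) *Under the hypothesis of (b), all the $|f_j|$ can be estimated simultaneously to within $\varepsilon\sqrt R$, with probability $2/3$, using $O((\varepsilon^{-2}\log M+\log L)\log M)$ qubits.*

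*Proof.* For (a), put $\nu=4r+16\log(2/\delta)$. Let an insertion overwrite $v_j$ by $\sqrt{\nu/k}$ and a deletion overwrite it by zero. Apply Theorem 2.1 with error $\delta/2$. Measuring the number of factors in the ideal state leaves $|X\rangle^{\otimes Z}$, where $Z$ is Poisson with mean at least $\nu/2\ge2r$. The Chernoff bound gives $\Pr[Z<r]\le e^{-\nu/16}\le\delta/2$.

For (b) and (c), track $v=\sqrt{\nu/R}\,f$ with error $1/6$ and measure every factor in the element basis. In the ideal state, label $j$ occurs $n_j$ times, where the $n_j$ are independent Poisson variables with means $\mu_j=\nu f_j^2/R$.

With $\nu=6/\varepsilon^2$, the estimate $(R/\nu)\sum_jn_j$ has mean $F_2$ and variance at most $\varepsilon^2R^2/6$. Chebyshev's inequality proves (b).

The Poisson Chernoff bound and the inequality $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$ give
$$\Pr\bigl[|\sqrt{n_j}-\sqrt{\mu_j}|>u\bigr]\le2e^{-u^2}.$$
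Take $\nu=\varepsilon^{-2}\log(12M)$ and $u=\varepsilon\sqrt\nu$, and output $\sqrt{Rn_j/\nu}$ for coordinate $j$. A union bound proves (c). $\square$

## 3 The sharp memory exponents for moments with resets

We now treat every $p>0$, with no bound on $F_p^*$ supplied in advance.

**Theorem 3.1 (Moments with resets).** *Fix $p>0$.*

(a) *For $0<\varepsilon<1$, one can estimate $F_p$ with accuracy $\varepsilon$ in one pass with memory*
$$M^{\max\{0,\,1-\kappa/p\}}\bigl(\varepsilon^{-1}\log(ML)\bigr)^{O_p(1)},$$
*where $\kappa=1$ for bits and $\kappa=2$ for qubits. The quantum algorithm also accepts signed streams.*

(b) *Let $p>1$, $\varepsilon\le1/4$ and $L\ge M^2$. Even when all increments equal one, an algorithm with memory $S$ that estimates $F_p$ with accuracy $\varepsilon$ satisfies*

- *$PS=\Omega_p(M^{1-1/p})$ if it is classical and makes $P$ passes;*
- *$S=\Omega_p(M^{1-2/p})$ if it is quantum and makes one pass;*
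- *$S=\Omega_p(M^{1-1/p})$ if it is quantum, unital and makes one pass.*

### 3.1 Sparse arrays and random rates

An *array* consists of $M$ sites of $w$ qubits each, initially zero. A site is *occupied* if its reading in the standard basis differs from $0^w$.

**Lemma 3.2 (Sparse storage).** *Suppose at most $n$ single-site channels, possibly chosen at random, are applied to an array. Suppose that after any one step, a reading would show more than $K$ occupied sites with probability at most $\eta$, averaged over the random choices. Then the final reading can be produced with $O(K(\log M+w))$ qubits, up to total variation distance $2n\sqrt\eta$. If the channels are classical, bits suffice.*

*Proof.* Let $\Pi$ project onto the strings with at most $K$ occupied sites. Apply Lemma 2.2 for each value of the random choices, and average using concavity of the square root. Represent a basis string in the range of $\Pi$ by the sorted list of its occupied sites and their contents.

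To act on site $j$, reversibly move its content to a work register and close the gap in the list. Apply the channel to that register. Abort if the register is nonzero and the list already has $K$ entries. Otherwise reverse the move. This implements the channel followed by the cutoff measurement, and it is a classical operation when the channel is. $\square$

A *cell of rate $\theta$* attached to counter $j$ is one of the following.

- For $\kappa=1$ it is a bit. On $\mathrm{add}(j,\Delta)$ it is set to one with probability $1-e^{-\theta\Delta}$ and is otherwise unchanged.
- For $\kappa=2$ it is a qubit. On $\mathrm{add}(j,\Delta)$ it undergoes the real rotation through angle $\theta\Delta$.

Both kinds are returned to zero by $\mathrm{reset}(j)$. A quantum cell is thus always in the state $\cos(\theta f_j)|0\rangle+\sin(\theta f_j)|1\rangle$. Given their rates, cells are independent, and each reads one with probability $g(\theta|f_j|)$. Here $g(z)=1-e^{-z}$ for $\kappa=1$ and $g(z)=\sin^2z$ for $\kappa=2$. In both cases, for $z\ge0$,
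$$|g'(z)|\le1,\qquad 0\le g(z)\le\min\{1,z^\kappa\}.$$
Define the constants
$$q=\lceil p\rceil+1,\qquad s=\min\{p,\kappa\},\qquad\gamma=\frac p{2p+1},\qquad c=p\int_0^\infty g(z)^qz^{-p-1}\,dz.$$
Since $\kappa q\ge p+1$, the constant $c$ is finite and positive.

**Lemma 3.3 (Random-rate response).** *Let $U$ be uniform on $\{1/G,2/G,\dots,1\}$, and let $0\le y\le1$. Then*
$$\bigl|\mathbb E\,g(yU^{-1/p})^q-cy^p\bigr|\le py^{p+1}+(1+q/p)G^{-\gamma}, \tag{3}$$
$$\mathbb E\,g(yU^{-1/p})\le y^s(1+\log G). \tag{4}$$

*Proof.* The case $y=0$ is trivial. Otherwise put $h(u)=g(yu^{-1/p})^q$. The substitution $z=yu^{-1/p}$ gives
$$\int_0^1h(u)\,du=py^p\int_y^\infty g(z)^qz^{-p-1}\,dz.$$
The last integrand is at most one on $(0,y]$, so this expression differs from $cy^p$ by at most $py^{p+1}$.

Write $U=\lceil GV\rceil/G$ with $V$ uniform on $(0,1)$. We have $|h'(u)|\le(q/p)u^{-1-1/p}$. Separating the event $V\le u_0$ gives
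$$\mathbb E|h(U)-h(V)|\le u_0+\frac q{pG}\,u_0^{-1-1/p}.$$
The choice $u_0=G^{-\gamma}$ proves (3).

For (4), use $g(z)\le z^s$, $U^{-s/p}\le U^{-1}$ and $\mathbb EU^{-1}\le1+\log G$. $\square$

### 3.2 A common classical and quantum sketch

*Proof of Theorem 3.1(a).* We always have $F_p^*\le ML^{2p}$. Run a separate sketch for each guess $R\in\{1,2,\dots,2^{J-1}\}$, where $J=O_p(\log(ML))$ and $2^{J-1}\ge ML^{2p}$. Call a guess *valid* if $R\ge F_p^*$.

**Construction for one guess.** Put
$$r=\lceil J\varepsilon^{-p-2}\rceil,\qquad d=\lceil2\log_2(12JL)\rceil.$$
Let $G$ be the least power of two with $G\ge Mr$ and $MG^{-\gamma}\le\varepsilon^{p+1}$. Choose $d$-wise independent variables $U_{j,a}$, for $j\in[M]$ and $a\in[r]$, each uniform on $\{1/G,\dots,1\}$. A random polynomial of degree less than $d$ over $\mathbb F_G$ supplies them from $d\log_2G$ stored bits.

Site $j$ contains $r$ groups of $q$ cells. Every cell in group $(j,a)$ has rate $\varepsilon(RU_{j,a})^{-1/p}$. At the end, let $Z$ be the number of groups whose cells all read one, and output
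$$\widehat F_R=\frac{RZ}{cr\varepsilon^p}.$$
Given the seed, the groups are independent, and the law of each depends only on its own $U_{j,a}$. Their readings at any fixed time are therefore $d$-wise independent.

Suppose $R$ is valid, and put $y_j=\varepsilon|f_j|R^{-1/p}$. At all times,
$$y_j\le\varepsilon,\qquad\sum_jy_j^p\le\varepsilon^p,\qquad\sum_jy_j^s\le M^{1-s/p}, \tag{5}$$
where the last bound is Hölder's inequality.

**Accuracy.** Summing (3) and using (5) and the choice of $G$, we obtain
$$\mathbb EZ=cr\varepsilon^pF_p/R+O_p(r\varepsilon^{p+1}).$$
Pairwise independence gives $\operatorname{Var}Z\le\mathbb EZ=O_p(r\varepsilon^p)$. Hence $\widehat F_R$ has bias $O_p(\varepsilon R)$ and variance $O_p(\varepsilon^2R^2/J)$. By Chebyshev's inequality, there is a constant $C_p$ such that
$$|\widehat F_R-F_p|\le C_p\varepsilon R \tag{6}$$
fails with probability at most $1/(6J)$.

**Memory.** By (4) and (5), at any time the expected number of groups containing a one is at most
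$$\mu=qr(1+\log G)M^{1-s/p}.$$
By $d$-wise independence, the $d$th factorial moment of this number is at most $\mu^d$. Lemma 2.3 shows that more than $K=\lceil2\mu\rceil+d$ sites are occupied with probability at most $2^{-d}$.

Store the array as in Lemma 3.2, with $w=qr$, and let an aborted sketch output zero. The added error is at most $2L\,2^{-d/2}\le1/(6J)$. All guesses use the same cutoff, so the total memory is
$$O\bigl(JK(\log M+qr)+Jd\log G\bigr).$$
Since $1-s/p=\max\{0,1-\kappa/p\}$, this is the asserted bound.

**Choosing the scale.** With probability at least $2/3$, (6) holds for every valid guess. Let $I_R$ be the closed interval of radius $C_p\varepsilon R$ about $\widehat F_R$. Take the least guess $R_0$ for which $\bigcap_{R\ge R_0}I_R$ is nonempty, and output the point of that intersection nearest to zero.

If $F_p^*=0$, every estimate is zero and so is the output. Otherwise $F_p^*\ge1$, and the least valid guess $R_*$ is at most $2F_p^*$. All intervals with $R\ge R_*$ contain $F_p$, so $R_0\le R_*$. Both the output and $F_p$ then lie in $I_{R_*}$, and they differ by at most $4C_p\varepsilon F_p^*$. This holds whatever the invalid guesses return. Rescaling $\varepsilon$ finishes the proof. $\square$

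### 3.3 The survivor problem

A receiver reads strings $Y_1,\dots,Y_B\in\{0,1\}^M$ in order and retains memory $S$ between strings. Under hypothesis $\mathsf H_0$, all bits are independent and uniform. Under $\mathsf H_i$, for $i\in[M]$, we have $Y_{b,i}=0$ for every $b$, and the remaining bits are independent and uniform. Let $a_0$ and $a_i$ be the corresponding acceptance probabilities.

The next two lemmas bound $\sum_i(a_i-a_0)^2$. By convexity, it suffices to prove them for each fixed value of the receiver's random string.

**Lemma 3.4 (Quantum survivor bound).** *A one-pass receiver with $S$ qubits satisfies*
$$\sum_i(a_i-a_0)^2\le B^2S/2.$$
*If it is unital, the bound improves to $BS/2$.*

*Proof.* Let $\Lambda_{b,y}$ be the channel applied when $Y_b=y$, and let $\Lambda_b^i$ be its average under $\mathsf H_i$. Write $\rho_b$ and $\rho_b^i$ for the average memory states after round $b$ under $\mathsf H_0$ and $\mathsf H_i$. Put $e_{b,i}=D(\Lambda_b^i\rho_{b-1},\rho_b)$.

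The rounds are independent under each hypothesis, so $\rho_b^i=\Lambda_b^i\rho_{b-1}^i$. Contractivity and the triangle inequality give
$$D(\rho_b^i,\rho_b)\le D(\rho_{b-1}^i,\rho_{b-1})+e_{b,i}.$$
Thus $|a_i-a_0|\le\sum_be_{b,i}$.

Lemma 1.1(b), applied to the states $\Lambda_{b,y}\rho_{b-1}$, gives $\sum_ie_{b,i}^2\le\chi_b/2$, where
$$\chi_b=H(\rho_b)-\mathbb E_yH(\Lambda_{b,y}\rho_{b-1}).$$
By Cauchy–Schwarz,
$$\sum_i(a_i-a_0)^2\le\frac B2\sum_b\chi_b.$$
In general $\chi_b\le S\log2\le S$. A unital channel never decreases entropy, so in that case $\chi_b\le H(\rho_b)-H(\rho_{b-1})$, and the sum is at most $S$. $\square$

**Lemma 3.5 (Classical survivor bound).** *A receiver with $S$ bits and $P$ passes satisfies*
$$\sum_i(a_i-a_0)^2\le35PBS.$$

*Proof.* Fix all coins. Put $n=PB$, and let $W_t$ be the memory after the $t$th reading of a string. Once $W_{t-1}$ is specified, the value of $W_t$ constrains only the string being read. The inputs consistent with any value of $W_{\le t}$ therefore form a product set $E_1\times\cdots\times E_B$.

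Fix $i$, take all expectations under $\mathsf H_0$, and define
$$\delta_b^t=\mathbb E\bigl[(-1)^{Y_{b,i}}\mid W_{\le t}\bigr],\qquad V_i=\sum_b\mathbb E(\delta_b^n)^2.$$
By the product structure, the likelihood ratio of $W_{\le t}$ under $\mathsf H_i$ against $\mathsf H_0$ is
$$Z_t=\prod_b(1+\delta_b^t).$$
The sequences $Z_t$ and $\delta_b^t$ are martingales, starting at one and zero respectively. At step $t$, only the factor belonging to the string $b(t)$ being read can change.

Let $\tau$ be the first $t$ with $Z_t\ge2$ or $\min_b\delta_b^t\le-1/2$, and let $\tau=n$ if there is none. For $1\le t\le\tau$,
$$|Z_t-Z_{t-1}|=\frac{Z_{t-1}}{1+\delta_{b(t)}^{t-1}}\,\bigl|\delta_{b(t)}^t-\delta_{b(t)}^{t-1}\bigr|\le4\bigl|\delta_{b(t)}^t-\delta_{b(t)}^{t-1}\bigr|.$$
Orthogonality of martingale increments yields $\mathbb E(Z_\tau-1)^2\le16V_i$.

By Doob's maximal inequality and a union bound, some $\delta_b^t$ is at most $-1/2$ with probability at most $4V_i$. Outside that event, either $\tau=n$ or $Z_\tau\ge2$. In both cases $(1-Z_n)_+\le|Z_\tau-1|$. The total variation distance between the two transcript laws is $\mathbb E(1-Z_n)_+$, so
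$$|a_i-a_0|\le\min\{1,\ 4\sqrt{V_i}+4V_i\}\le5\sqrt{V_i}.$$
Finally, Lemma 1.1(c), applied to all $MB$ input bits, gives $\sum_iV_i\le2PBS\log2$. Since $50\log2<35$, the claim follows. $\square$

### 3.4 Matching lower bounds

*Proof of Theorem 3.1(b).* Let $\Gamma$ be a nonnegative integer variable with $\Pr[\Gamma\ge a]=2^{-a}$, and put
$$\beta=1+\mathbb E\Gamma^p,\qquad B=\lceil(4\beta M)^{1/p}\rceil.$$
Convert each $Y_b$ into $M$ updates. For $j=1,\dots,M$, issue $\mathrm{add}(j,1)$ if $Y_{b,j}=0$ and $\mathrm{reset}(j)$ otherwise. Since $p>1$, we have $B=o(M)$, so the stream has length at most $M^2$ for large $M$.

Under $\mathsf H_0$, the counters after round $b$ are independent copies of $\min\{b,\Gamma\}$. By Chebyshev's inequality, their $p$th powers sum to more than $\beta M$ with probability at most $\mathbb E\Gamma^{2p}/M$. With probability $1-o(1)$, this happens after no round. Within a round, each counter holds its value from either the start or the end of that round. Hence, with probability $1-o(1)$,
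$$F_p\le\beta M,\qquad F_p^*\le2\beta M.$$
Under $\mathsf H_i$, the same estimates apply to the other counters, while $f_i$ rises to $B$. With probability $1-o(1)$, uniformly in $i$,
$$F_p\ge B^p,\qquad F_p^*\le B^p+2\beta M.$$

An output satisfying (2) is at most $\frac32\beta M$ in the first case. In the second case it is at least $\frac34B^p-\frac12\beta M\ge\frac52\beta M$. Accepting when the output exceeds $2\beta M$ thus gives $a_i-a_0\ge1/4$ for all $i$, once $M$ is large. Consequently
$$\sum_i(a_i-a_0)^2\ge M/16.$$
The conversion retains no extra memory and preserves unitality. Lemmas 3.4 and 3.5, with $B=O_p(M^{1/p})$, give the three bounds. $\square$

For $p=2$, the same streams show that the tasks in Corollary 2.4(b) and (c) need $\Omega(\sqrt M/P)$ classical bits in $P$ passes when $\varepsilon\le1/5$ and $L\ge M^2$. Indeed, with probability $1-o(1)$, the bound $R=3B^2/2$ is valid under every hypothesis and $F_2\le B^2/4$ under $\mathsf H_0$. Under $\mathsf H_i$ we have $f_i=B$.

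## 4 Adjacent counting with bounded memory

The receiver now reads independent uniform samples from an unknown set $X\subseteq[M]$, each sample once. It must decide between $|X|=k$ and $|X|=k-1$ with worst-case error at most $1/3$. It has no membership oracle and no copies of $|X\rangle$. Let $T_{\rm q}$ and $T_{\rm c}$ be the least numbers of samples that suffice with $S$ qubits and with $S$ bits.

**Theorem 4.1 (Memory–sample tradeoffs).** *There is an absolute constant $C$ such that, for all sufficiently large $k$, if $C\log^2k\le S\le k/\log k$ and $k\le M\le k+S/(C\log k)$, then*
$$\Omega\!\left(\frac{k^{3/2}}{\sqrt S}\right)\le T_{\rm q}\le O\!\left(k^{3/2}\sqrt{\frac{\log k}S}\right),\qquad \Omega\!\left(\frac{k^2}S\right)\le T_{\rm c}\le O\!\left(\frac{k^2\log k}S\right).$$
*For this range of $S$, the lower bounds hold for every $M\ge k$.*

### 4.1 Finding the missing elements

The quantum algorithm identifies the whole complement of $X$. Its qubits act as timers, and the arrival of an element restarts that element's timer.

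**Lemma 4.2 (Missing-element search).** *Let $h$ be an integer with $\log M\le h<M$, and suppose $|X|\ge M-h$. With $O(h\log M)$ qubits and $O(M\sqrt{M/h}+M\log M)$ samples, one can output $[M]\setminus X$ with probability at least $2/3$.*

*Proof.* Put $B=\lceil\sqrt{M/h}\,\rceil$ and $\theta=\pi/(2B)$. Use an array with one qubit per element. In each of $B$ rounds, first rotate every qubit through $\theta$, one at a time. Then read $M$ samples, resetting the qubit of each sampled element. At the end, every missing element has its qubit exactly in the state $|1\rangle$.

Fix a moment during some round. For $j\in X$, let $A_j$ be the number of consecutive complete rounds, immediately before the current one, in which $j$ did not appear. Given the samples, the array is a product state, and site $j$ is occupied with probability at most $\theta^2(A_j+1)^2$.

A single sample avoids $u$ specified elements of $X$ with probability at most $e^{-u/M}$. Therefore, for distinct $j_1,\dots,j_d\in X$ and nonnegative integers $l_1,\dots,l_d$,
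$$\Pr[A_{j_1}\ge l_1,\dots,A_{j_d}\ge l_d]\le e^{-(l_1+\cdots+l_d)}.$$
Since $(A+1)^2=\sum_{l=0}^A(2l+1)$ and $\sum_{l\ge0}(2l+1)e^{-l}<4$, it follows that
$$\mathbb E\prod_{a=1}^d(A_{j_a}+1)^2\le4^d.$$
The number $Z$ of occupied sites in $X$ thus satisfies
$$\mathbb E(Z)_d\le(4\theta^2M)^d\le(10h)^d.$$

Take $d=\lceil2\log_2(24MB)\rceil$ and $K=21h+d=O(h)$. At most $h$ sites lie outside $X$, so Lemma 2.3 bounds the probability of more than $K$ occupied sites by $2^{-d}$. There are $2MB$ single-site steps. Lemma 3.2 therefore implements the process with $O(h\log M)$ qubits and error at most $1/6$.

With probability at least $5/6$, the final reading is a list of at most $K$ elements that includes every missing element. Read $\lceil M\log(6K)\rceil$ further samples and delete from the list each element seen. The probability that some element of $X$ remains is at most $1/6$. $\square$

### 4.2 Optimality of the tradeoffs

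*Proof of Theorem 4.1.* **Upper bounds.** Apply Lemma 4.2 with $h=\lceil S/(C\log k)\rceil+2$. This is at least $\log M$ and at least $M-k+1$. The memory is at most $S$ when $C$ is large enough. The assumption $S\le k/\log k$ absorbs the term $M\log M$, which gives the bound on $T_{\rm q}$.

Classically, split the universe into blocks of $\lfloor S/2\rfloor$ elements. For each block in turn, read $\lceil k\log(3k)\rceil$ samples, mark the elements of the block that occur, and add their number to a running total. Each element of $X$ is overlooked with probability at most $1/(3k)$. This gives the bound on $T_{\rm c}$.

**Lower bounds.** Suppose $T$ samples suffice. We may assume $T\le k^2$. Restrict the promise to $X=[k]$ and $X=[k]\setminus\{i\}$, and consider the survivor problem on $k$ coordinates with $B=\lceil4T/k\rceil$ rounds.

Given $Y_b$, create no copies of $j$ if $Y_{b,j}=0$. If $Y_{b,j}=1$, create a number of copies drawn from $\mathrm{Pois}(\log2)$ conditioned to be positive. Feed all the copies to the counting algorithm in uniformly random order. Since $\Pr[\mathrm{Pois}(\log2)=0]=1/2$, each round supplies $\mathrm{Pois}(|X|\log2)$ independent uniform samples. They come from $X=[k]$ under $\mathsf H_0$ and from $X=[k]\setminus\{i\}$ under $\mathsf H_i$.

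A counter of $O(\log k)$ bits records the position and stops the simulation after $T$ samples, so the total memory is $O(S)$. The number of available samples is Poisson with mean at least $\max\{2T,k/2\}$. By Chebyshev's inequality, it falls below $T$ with probability at most $8/k$.

Accept when the algorithm answers $k-1$. For large $k$ this gives $a_i-a_0\ge1/4$ for every $i$. Lemma 3.4 forces $B=\Omega(\sqrt{k/S})$ with qubits, and Lemma 3.5 forces $B=\Omega(k/S)$ with bits. Both bounds tend to infinity, so $T=\Omega(kB)$, as required. $\square$

## References

[1] S. Kintali. Counting from quantum subset states: sharp copy thresholds and critical profiles. Manuscript, September 2026.

[2] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* **58** (1999).

[3] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* **53** (2006).

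[4] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **68** (2004).

[6] R. Gemulla, W. Lehner and P. Haas. A dip in the reservoir: maintaining sample synopses of evolving datasets. VLDB 2006.

[7] E. Cohen, G. Cormode and N. Duffield. Don't let the negatives bring you down: sampling from streams of signed updates. SIGMETRICS 2012.

[8] A. Pavan, S. Chakraborty, N. V. Vinodchandran and K. Meel. On the feasibility of forgetting in data streams. PODS 2024.

[9] E. Cohen, E. Gribelyuk, J. Nelson and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989 (2026).

[10] H. Lin, H.-A. Nguyen, W. Swartworth and D. Woodruff. Unbiased insights: optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067 (2025).

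[11] F. Le Gall. Exponential separation of quantum and classical online space complexity. SPAA 2006.

[12] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[13] J. Kallaugher, O. Parekh and N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. STOC 2024.

[14] H. Wang and G. Yang. Exponential quantum space advantage for approximating Max-$k$SAT in the streaming setting. arXiv:2606.05366 (2026).

[15] A. Bouland, M. Ding and S. Jain. Exponential quantum space advantage in random data streams. arXiv:2610.03645 (2026).

[16] N. Voronova. Four ways to stream: exponential separations from random order and quantum memory. arXiv:2610.06727 (2026).

[17] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. McClean and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639 (2026).

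[18] A. Montanaro. The quantum complexity of approximating the frequency moments. *Quantum Inf. Comput.* **16** (2016).

[19] Y. Hamoudi and F. Magniez. Quantum Chebyshev's inequality and applications. ICALP 2019.

[20] W. Feng, Y. Xu, L. Li, G. Guo and S. Lin. Exponential quantum space advantage for Shannon entropy estimation in data streams. arXiv:2604.18014 (2026).

[21] J. M. Arrazola and N. Lütkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. *Phys. Rev. A* **89**, 062305 (2014).

[22] R. Raz and W. Zhan. The random-query model and the memory-bounded coupon collector. ITCS 2020.

[23] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. SODA 2024.

[24] S. Arunachalam, A. Belovs, A. Childs, R. Kothari, A. Rosmanis and R. de Wolf. Quantum coupon collector. TQC 2020.

[25] A. Winter. Coding theorem and strong converse for quantum channels. *IEEE Trans. Inf. Theory* **45** (1999).

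[26] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.

[27] A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[28] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** (1990).

[29] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS 2014.

[30] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

[31] J. Kallaugher and O. Parekh. The quantum and classical streaming complexity of quantum and classical Max-Cut. FOCS 2022.
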